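\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\w}{\mathbf{w}}
\newcommand{\wt}{\tilde{\mathbf{w}}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\J}{\hat{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for the\\ Variance Reduced Stochastic Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduction lets stochastic quasi-Newton methods converge geometrically with a constant step-size. Lucchi, McWilliams and Hofmann proved this for their algorithm \textsc{Vite}. Their proof, like later ones for related methods, compares the sampled gradients with gradients at the optimum and then telescopes over an epoch. We give a proof that needs neither step. One application of convexity, at a midpoint, bounds the second moment of the gradient estimate, and one induction bounds every iterate. The resulting rate is at least as good as the original one, and it is below one for every epoch length.
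\end{abstract}

\section{Introduction}

We study the minimization of a strongly convex average of smooth convex losses. SVRG~\cite{jz} and S2GD~\cite{kr} solve this problem at a geometric rate by correcting each stochastic gradient with a full gradient taken at a pivot point. The \textsc{Vite} algorithm of Lucchi, McWilliams and Hofmann~\cite{lmh} multiplies the corrected gradient by an approximate inverse Hessian. Their main theorem gives an explicit geometric rate, and it uses nothing about these matrices beyond bounds on their eigenvalues.

The shortest proof of such a result that we know is that of Moritz, Nishihara and Jordan~\cite{mnj}, who independently treated stochastic L-BFGS with a uniformly chosen pivot. It was adapted to block BFGS in~\cite{ggr}. The proofs in \cite{ggr,lmh,mnj} share four stages:
\begin{enumerate}
\item[(i)] Subtract from each loss its tangent at the optimum, and use these auxiliary functions to bound the distance from a sampled gradient to its value at the optimum.
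\item[(ii)] Split the gradient estimate into two such differences to bound its second moment.
\item[(iii)] Apply smoothness to one step of the algorithm.
\item[(iv)] Add the resulting inequalities over an epoch, telescope, drop a boundary term and solve for the error of the new pivot.
\end{enumerate}
Stages (i) and (ii) are due to Johnson and Zhang~\cite{jz}, and recent treatments still take this route~\cite{lodhi,zgyu}.

In this paper we keep stage (iii) and replace the rest. For (i) and (ii), we move the current iterate and the pivot by random vectors that cancel up to a constant. The midpoint of the two new points is then not random, and convexity at that midpoint gives the second moment bound directly. For (iv), we observe that the expected error within an epoch never exceeds the error of the pivot. An epoch is therefore a run of preconditioned stochastic gradient descent with a bounded second moment, and each iterate can be bounded on its own. The average over the random epoch length is an exact identity.

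Both ideas have precedents. The inequality in Lemma~\ref{lem:moment} is that of~\cite{jz}, and only its proof differs. That proof is a randomized relative of a standard inequality which bounds a difference of gradients by a gap in Jensen's inequality~\cite[Theorem 2.1.5]{nesterov}. The recursion for stochastic gradient descent with a bounded second moment is classical; see~\cite[Theorem 4]{kns}. Tan et al.~\cite{tmdq} bound the last iterate of SVRG without preconditioning by iterating a one-step inequality for the distance to the optimum.

Sections~\ref{sec:setting} and~\ref{sec:vite} fix the notation and recall the algorithm. Section~\ref{sec:analysis} contains the entire proof, which relies on no cited result. The Appendix concerns only how the hypotheses of~\cite{lmh} are to be read.

\section{Stochastic quasi-Newton optimization}
\label{sec:setting}

\subsection{Problem setting}

Let $f=\frac1n\sum_{i=1}^n f_i$ with $f_i:\mathbb{R}^d\to\mathbb{R}$. We write $\w^*$ for the minimizer of $f$ and
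\[
\Delta(\w)=f(\w)-f(\w^*)
\]
for the error at $\w$. A batch $\B$ is a uniformly sampled set of indices of a fixed size, and $f_\B=|\B|^{-1}\sum_{i\in\B}f_i$. At any point $\w$ that does not depend on $\B$ we have $\E f_\B(\w)=f(\w)$ and $\E\nabla f_\B(\w)=\nabla f(\w)$.

\subsection{Inverse Hessian approximations}

A stochastic quasi-Newton step has the form $\w_{t+1}=\w_t-\eta\J_t\vv_t$, where $\vv_t$ estimates the gradient and the symmetric matrix $\J_t$ estimates the inverse Hessian. In~\cite{lmh} the matrix is maintained by a BFGS-type update on a second sample $\A$, but the theorem there does not depend on this choice. We likewise allow any update rule, provided that $\J_t$ is fixed before the batch of step $t$ is drawn.

\section{The \textsc{Vite} algorithm}
\label{sec:vite}

Algorithm~\ref{alg:vite} proceeds in epochs, each of which starts at a pivot $\wt_s$. The length $T$ of an epoch follows the geometric law introduced in~\cite{kr}. With the constants $\mu$ and $\gamma$ of Section~\ref{sec:analysis}, it is
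\begin{equation}
\Pr(T=t)=\frac{q^{m-t}}{\beta}\quad(1\le t\le m),\qquad
q=1-\eta\gamma\mu,\qquad
\beta=\sum_{t=1}^m q^{t-1}=\frac{1-q^m}{1-q}.
\label{eq:law}
\end{equation}
The only role of $T$ is to stop the inner loop. We may therefore imagine that all of $\w_1,\dots,\w_m$ are computed and that $T$ is drawn independently of them.

\begin{algorithm}[ht]
\caption{\textsc{Vite}~\cite{lmh}}
\label{alg:vite}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} starting point $\wt_0$, initial matrix $\J_0$, step-size $\eta$, integer $m\ge1$
\FOR{$s=0,1,2,\dots$}
\STATE Set $\w_0=\wt_s$, compute $\nabla f(\w_0)$ and draw $T$ from \eqref{eq:law}
\FOR{$t=0,\dots,T-1$}
\STATE Draw a fresh batch $\B$ and set $\vv_t=\nabla f_\B(\w_t)-\nabla f_\B(\w_0)+\nabla f(\w_0)$
\STATE Set $\w_{t+1}=\w_t-\eta\J_t\vv_t$ and compute $\J_{t+1}$
\ENDFOR
\STATE Set $\wt_{s+1}=\w_T$
\ENDFOR
\end{algorithmic}
\end{algorithm}

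\section{Analysis}
\label{sec:analysis}

We work under three assumptions.

\paragraph{A1} Each $f_i$ is convex and $L$-smooth, so that for all $\w,\uu$,
\[
f_i(\w+\uu)\le f_i(\w)+\langle\nabla f_i(\w),\uu\rangle+\tfrac L2\|\uu\|^2 .
\]
The averages $f_\B$ and $f$ inherit both properties. Convexity of the $f_i$ is tacit in~\cite{lmh}, where the proof of Lemma~2 uses it. Section~\ref{app:convex} shows that the theorem of~\cite{lmh} is false without it.

\paragraph{A2} The function $f$ is strongly convex with constant $\mu>0$: for all $\w,\uu$,
\[
f(\w+\uu)\ge f(\w)+\langle\nabla f(\w),\uu\rangle+\tfrac\mu2\|\uu\|^2 .
\]
In particular $\mu\le L$. Minimizing both sides over $\uu$ gives
\begin{equation}
\|\nabla f(\w)\|^2\ge2\mu\,\Delta(\w).
\label{eq:pl}
\end{equation}

\paragraph{A3} Every matrix $\J_t$ satisfies $\gamma I\preceq\J_t\preceq\rho I$, where $0<\gamma\le\rho$.

\medskip
The proof needs one lemma.

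\begin{lemma}
\label{lem:moment}
For fixed $\w$ and $\wt$, the vector $\vv=\nabla f_\B(\w)-\nabla f_\B(\wt)+\nabla f(\wt)$ satisfies
\[
\E\|\vv\|^2\le4L\big(\Delta(\w)+\Delta(\wt)\big).
\]
\end{lemma}

\begin{proof}
Let $\z=\vv/(2L)$. The midpoint $\mathbf p$ of $\w-\z$ and $\wt+\z-\E\z$ does not depend on $\B$. By convexity and then smoothness of $f_\B$,
\begin{align*}
2f(\w^*)\le2\,\E f_\B(\mathbf p)
&\le\E\big[f_\B(\w-\z)+f_\B(\wt+\z-\E\z)\big]\\
&\le f(\w)+f(\wt)-\E\langle\vv,\z\rangle+L\,\E\|\z\|^2
=f(\w)+f(\wt)-\frac{\E\|\vv\|^2}{4L}.
\end{align*}
The second line uses $\E\langle\nabla f_\B(\wt),\E\z\rangle=\E\langle\nabla f(\wt),\z\rangle$ and $\E\|\z-\E\z\|^2\le\E\|\z\|^2$.
\end{proof}

\begin{theorem}
\label{thm:main}
Assume \textbf{A1}--\textbf{A3}, and put $\mu'=\gamma\mu$, $L'=\rho L$ and $\theta=2\eta L'^2/\mu'$. If $0<\eta\le\mu'/(2L'^2)$, then for all $m\ge1$ and $s\ge0$,
\begin{equation}
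\E\Delta(\wt_s)\le\lambda^s\,\E\Delta(\wt_0),\qquad
\lambda=\theta+(1-\theta)q^{m+1}.
\label{eq:rate}
\end{equation}
If $\eta<\mu'/(2L'^2)$, then $\lambda<1$ and
\begin{equation}
\lambda\le\alpha:=\frac{(1-\eta\mu')^m}{\beta\eta(\mu'-2L'^2\eta)}+\frac{2L'^2\eta}{\mu'-2L'^2\eta}.
\label{eq:alpha}
\end{equation}
\end{theorem}

\begin{remark}
Theorem~1 of~\cite{lmh} is the bound \eqref{eq:rate} with $\alpha$ in place of $\lambda$, under the further hypothesis $\alpha<1$. It therefore follows from Theorem~\ref{thm:main}. That hypothesis requires $\theta<1/2$ and a large $m$, whereas $\lambda<1$ for all $\theta<1$ and all $m$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $2\eta\mu'\le\theta\le1$, since $\mu'\le L'$. Condition on the history before an epoch and let $\delta_t=\E\Delta(\w_t)$. We show by induction that
\begin{equation}
\delta_t\le\big(\theta+(1-\theta)q^{2t}\big)\delta_0\qquad(0\le t\le m).
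\label{eq:inner}
\end{equation}
For $t=0$ this is an equality. If it holds for $t$, then $\delta_t\le\delta_0$, so $\E\|\vv_t\|^2\le8L\delta_0$ by Lemma~\ref{lem:moment}. Given $\w_t$ and $\J_t$, the mean of $\vv_t$ is $\nabla f(\w_t)$. Hence \textbf{A1}, \textbf{A3} and \eqref{eq:pl} give
\begin{align*}
\delta_{t+1}
&\le\delta_t-\eta\,\E\langle\nabla f(\w_t),\J_t\nabla f(\w_t)\rangle+\tfrac L2\eta^2\rho^2\,\E\|\vv_t\|^2\\
&\le(1-2\eta\mu')\,\delta_t+2\eta\mu'\theta\,\delta_0 .
\end{align*}
Inserting \eqref{eq:inner} and using $0\le1-2\eta\mu'\le q^2$ completes the induction.

Now average \eqref{eq:inner} over $t=T$. Since
\begin{equation}
\E q^{2T}=\frac1\beta\sum_{t=1}^m q^{m+t}=q^{m+1},
\label{eq:mean}
\end{equation}
each epoch multiplies the expected error by at most $\lambda$, which proves \eqref{eq:rate}. Finally, if $\theta<1$, then $\lambda<1$ and
\[
\alpha=\frac1{1-\theta}\Big(\frac{q^m}{1-q^m}+\theta\Big)\ge q^m+\theta\ge\lambda. \qedhere
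\]
\end{proof}

For example, let $\kappa=L'/\mu'$, $\eta=\mu'/(4L'^2)$ and $m=\lceil4\kappa^2\rceil$. Then $\lambda\le(1+e^{-1})/2<0.7$. With the update rule of~\cite{lmh} an epoch evaluates at most $n+2m(|\A|+|\B|)$ component gradients. Reducing the expected error by a factor $\epsilon$ thus costs $\mathcal O\big((n+\kappa^2(|\A|+|\B|))\log(1/\epsilon)\big)$ evaluations.

\section{Conclusion}

The convergence theorem for \textsc{Vite} follows from convexity at one midpoint and an induction on the inner step. Since \eqref{eq:inner} holds for every iterate, the geometric law is not essential. Any independent epoch length $T\ge1$, including a fixed one, gives the rate $\theta+(1-\theta)\E q^{2T}$. We have not optimized the constants. For instance, the rate obtained in~\cite{mnj} for a uniformly chosen pivot tends to $\theta/(2-\theta)$ as $m\to\infty$, while $\lambda$ tends to $\theta$ and $\alpha$ tends to $\theta/(1-\theta)$.

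\section{Appendix}

\subsection{Conventions for the epoch length}

The law \eqref{eq:law} uses the weights from the analysis in~\cite{lmh} and the range of $T$ from the algorithm there. Two variants also appear in that paper, and the rate $\alpha$ holds for both.

First, Lemma~1 of~\cite{lmh} corresponds to the pivot $\w_{T-1}$ instead of $\w_T$. By \eqref{eq:inner} and \eqref{eq:mean}, the rate is then $\theta+(1-\theta)q^{m-1}$. Since $1-\theta\le q$, this is at most $\theta+q^m\le\alpha$.

Second, the pseudocode in~\cite{lmh} prints the weights $p^{m-t}$ with $p=1-\eta\rho\mu\in(0,q]$, which must be renormalized to sum to one. Their ratio to the weights in \eqref{eq:law} is nondecreasing in $t$, while $q^{2t}$ is decreasing. By Chebyshev's sum inequality, using them cannot increase $\E q^{2T}$.

\subsection{Convexity of the losses cannot be dropped}
\label{app:convex}

We give an example in which every $\nabla f_i$ is $L$-Lipschitz, \textbf{A2} and \textbf{A3} hold and $\alpha<1$, but $\E\Delta(\wt_1)>\alpha\Delta(\wt_0)$. Like the theorem, the example concerns general matrices satisfying \textbf{A3}, not the BFGS update in particular.

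Take $\mu=10^{-6}$, $\eta=10^{-9}$, $L=2$, $\gamma=1$ and $\rho=3$. Then $\theta=0.072$ and $\theta/(1-\theta)<1/8$, so we can fix $m$ with $\alpha<1/8$. Let $N=m^2$. For $\w=(\x,y)\in\mathbb R^N\times\mathbb R$ define
\[
f(\w)=\tfrac12\|\x\|^2+\tfrac\mu2y^2,\qquad
f_{j,\sigma}(\w)=f(\w)+\sigma x_jy\qquad(1\le j\le N,\ \sigma=\pm1).
\]
These $2N$ losses have average $f$, and their Hessians have norm at most $2$. Use batches of size one, start at $\wt_0=(\mathbf 0,1)$, and set
\[
\J_t=\begin{pmatrix}2I&-\uu_t\\-\uu_t^\top&2\end{pmatrix},\qquad
r_t=\|\x_t\|,\qquad \uu_t=\x_t/r_t,
\]
with $\uu_t=\mathbf 0$ if $r_t=0$. The eigenvalues of $\J_t$ lie in $[1,3]$.

With probability at least $1-\binom m2/N>1/2$, the $m$ indices $j$ drawn in the first epoch are distinct. We work on this event. The vector $\x_t$ is supported on the indices drawn before step $t$, so it is orthogonal to the coordinate vector $\e_j$ of the current sample $(j,\sigma)$. Hence $\vv_t=(\x_t+\sigma(y_t-1)\e_j,\ \mu y_t)$, and
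\[
\x_{t+1}=(1-2\eta)\x_t+\eta\mu y_t\uu_t+2\eta\sigma(1-y_t)\e_j,\qquad
y_{t+1}=(1-2\eta\mu)y_t+\eta r_t .
\]
It follows that $y_t>0$ for all $t$, and that
\[
r_{t+1}^2\ge(1-4\eta)r_t^2+4\eta^2(1-y_t)^2 .
\]

Consider a maximal interval of times on which $y_t\le3/4$. Let $a\ge1$ be its first time, so that $y_{a-1}>3/4$. On this interval
\[
r_t^2\ge\frac{\eta}{16}\big(1-(1-4\eta)^{t-a}\big).
\]
Once $t\ge a+1/\eta$, this gives $r_t^2\ge\eta/32>4\mu^2$, and so $y_{t+1}\ge y_t$. Throughout the interval we therefore have
\[
y_t\ge\tfrac34(1-2\eta\mu)^{1+1/\eta}\ge\tfrac34(1-4\mu)>\tfrac12 .
\]
Thus $y_t>1/2$ for all $t\le m$, and $\Delta(\w_T)\ge\Delta(\wt_0)/4$ whatever the value of $T$. Taking expectations, $\E\Delta(\wt_1)\ge\Delta(\wt_0)/8>\alpha\Delta(\wt_0)$. \qed

\end{document}
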